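# Beating the Variance of Random Reshuffling Requires Resonance: Lower Bounds over Data Orders for Quadratics with Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic finite sum whose $n$ components share a Hessian, the small-stepsize stationary variance of SGD with shuffle-once (SO) is half that with random reshuffling (RR). We determine how far the data order can lower this variance, and at what cost. For stationary orders that treat the components symmetrically, we prove a sharp inequality: the leading-order variance can fall below that of RR only through spectral lines at the harmonics of the epoch, and these lines resonate with momentum. As a result, RR is exactly optimal, at leading order, among such orders whose variance with momentum never exceeds a fixed multiple of the with-replacement variance.

We then consider heavy-ball and Nesterov methods with stepsize $\gamma$, momentum $\alpha$ and curvatures in $[\mu,L]$, assuming $\gamma L\le1$ and $\gamma\mu\le(1-\alpha)^2$. We find the best worst-case long-run mean squared error over all index sequences, up to absolute constants, using instances of dimension $O(n+1/(1-\alpha))$. When $n(1-\alpha)<1$ and $\gamma L\ge4\sin^2(\pi/n)$, SO can lose an arbitrarily large factor, while RR is optimal for heavy ball and FlipFlop is optimal for Nesterov.

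## 1 Introduction

Let $f=\frac1n\sum_{i=1}^nf_i$, $n\ge2$, have minimizer $x^\star$. Given indices $(i_k)$, SGD with momentum (SGDM) and the stochastic Nesterov method (SNAG) are
$$x_{k+1}=\tilde x_k-\gamma\nabla f_{i_k}(x_k)\quad\text{and}\quad x_{k+1}=\tilde x_k-\gamma\nabla f_{i_k}(\tilde x_k),\qquad \tilde x_k=x_k+\alpha(x_k-x_{k-1}).$$
Both reduce to SGD at $\alpha=0$. The indices can be drawn with replacement, from a fresh permutation in each epoch (RR), or from one random permutation repeated forever (SO). FlipFlop (FF) follows each fresh permutation by its reversal (Rajput et al., 2022).

Convergence bounds for RR and SO are well developed (Mishchenko et al., 2020; Safran and Shamir, 2020; Liu, 2026; see the survey by Emmanouilidis, 2027). Domingo-Enrich (2022) compared the schemes by another criterion, the stationary variance of the iterates, which he computed from the power spectral density of the noise. In his main experiment SO halves the variance of RR. This raises the question of which other spectra a data order can produce, and what they can gain.

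**Our approach.** We work throughout in the zero-th order noise model of that paper:
$$\nabla f_i(x)=A(x-x^\star)+y_i,\qquad A\succ0,\qquad\sum_iy_i=0,\qquad\Sigma:=\frac1n\sum_iy_iy_i^\top .$$
The model is exact for quadratics with a common Hessian, so our lower bounds hold for actual finite sums. The main constraint on the spectrum is that the number of visits to a component is an integer. The fractional part of the centered visit count therefore rotates at the epoch frequency $2\pi/n$. An order that keeps this count very small must be correlated with the rotation.

**Contributions.**

- For stationary, label-symmetric orders, we find the sharp trade-off between the leading-order variance of SGD and the part of it carried by spectral lines (Theorem 1). SO and RR are its endpoints.
- Among these orders, RR is optimal at leading order if momentum may amplify the variance only by a bounded factor relative to sampling with replacement. We give a finite-stepsize version in which the order may depend on the stepsize (Theorem 2).
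- For $\gamma L\le1$ and $\gamma\mu\le(1-\alpha)^2$, we determine the minimax long-run error of SGDM and SNAG up to absolute constants (Theorem 3). The lower bound holds on one instance for every index sequence. It therefore covers data-dependent methods such as GraB (Lu et al., 2022).

Our errors are averages over all iterates. We do not study transients or end-of-epoch iterates, and our upper bounds are not claimed for components with different Hessians.

**Further related work.** Kühn and Rosenow (2023) compute the RR variance with momentum. Shaw and Whalley (2025) prove small-stepsize bounds for heavy ball with RR and FF, and show that they are tight for those schemes. The lower bounds of Rajput et al. (2022) and Cha et al. (2023) cover arbitrary permutations, but not momentum. Mohammadi et al. (2022) bound the noise amplification of momentum from below for white noise. Banman et al. (2022) study a different, parametric resonance, caused by periodic Hessians.

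Several ideas come from the theory of point processes. Aizenman et al. (2001) used the fractional part of the count to show that bounded fluctuations force a periodic component. Yamada (1961) used the minimal variance of an integer-valued variable. Klatt et al. (2020) studied lattice perturbations that remove Bragg peaks, of which RR is a discrete analogue. Fan et al. (1991) showed that a large exact spectral gap forces a one-dimensional lattice. Our use of Beurling's majorant follows proofs of the Erdős–Turán inequality (Vaaler, 1985). To our knowledge, the sharp inequality of Theorem 1, the quantitative alternative of Proposition 1, and their consequences for optimization are new.

## 2 Preliminaries

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute positive constants, and $c,C$ denote such constants. Frequencies are taken modulo $2\pi$ in $(-\pi,\pi]$. We write $\{x\}$ for the fractional part, and set
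$$\delta=1-\alpha,\qquad\rho=\rho(\omega)=|1-e^{\mathrm i\omega}|,\qquad\omega_j=2\pi j/n,\qquad\rho_j=\rho(\omega_j).$$

**Orders and their spectra.** An *order* is a stationary process $(i_k)_{k\in\mathbb Z}$ in $\{1,\dots,n\}$ whose law is invariant under relabeling. Epoch-based schemes are made stationary by a uniform random offset. With $p_k=\Pr(i_0=i_k)$, the *spectral measure* of the order is the even probability measure $S$ defined by
$$\int e^{\mathrm ik\omega}\,dS=\frac{np_k-1}{n-1}.\tag{1}$$
By symmetry, the noise $y_{i_k}$ has mean zero and spectral measure $\Sigma\,S$. The centered indicator $w_k=\mathbf 1\{i_k=1\}-1/n$ has spectral measure $\frac{n-1}{n^2}S$.

**Variance of the iterates.** Along a unit eigenvector $v$ of $A$ with eigenvalue $\lambda$, put $h=\gamma\lambda$. The error obeys
$$\Delta_{k+1}=(1+\chi-h)\Delta_k-\chi\Delta_{k-1}-\gamma v^\top y_{i_k},$$
where $\chi=\alpha$ for SGDM and $\chi=\alpha(1-h)$ for SNAG. For $0\le\chi<1$ this recursion is stable exactly when $0<h<2(1+\chi)$. Summing over an eigenbasis gives
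$$\mathrm{Tr}[\mathrm{Var}(x_k)]=\mathbb E\|x_k-x^\star\|^2=\gamma^2\sum_j(v_j^\top\Sigma v_j)\,J(\gamma\lambda_j),\qquad J(h)=\int\frac{dS}{D_h},\tag{2}$$
$$D_h(\omega)=\big(h-(1+\chi)(1-\cos\omega)\big)^2+(1-\chi)^2\sin^2\omega .\tag{3}$$

**Four orders.** With replacement, $dS=d\omega/2\pi$, and the variance formula for an AR(2) process gives
$$J_{\rm iid}(h)=\frac{1+\chi}{(1-\chi)\,h\,(2+2\chi-h)}.\tag{4}$$
For SO, $S$ is uniform on $\omega_1,\dots,\omega_{n-1}$. For RR and FF, let $W$ be uniform on $\{0,\dots,n-1\}$. Their densities with respect to $d\omega/2\pi$ are (Appendix A)
$$s_{\rm RR}=\tfrac n{n-1}\mathrm{Var}\,e^{\mathrm iW\omega}\lesssim\min(1,n^2\rho^2),\qquad s_{\rm FF}=\tfrac{2n}{n-1}\mathrm{Var}\cos\big((W+\tfrac12)\omega\big)\lesssim\min(1,n^4\rho^4).\tag{5}$$

**Amplification.** The *amplification* of an order is $\mathcal A=\sup J(h)/J_{\rm iid}(h)$, where the supremum runs over SGDM with $0\le\alpha<1$ and $0<h<2(1+\alpha)$. It measures how much worse than sampling with replacement the order can be.

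**Lemma 1.** *For finite $K$, we have $\mathcal A\le K$ if and only if $S\le K\,d\omega/2\pi$.*

In particular, $\mathcal A\ge1$ for every order, $\mathcal A\le n/(n-1)$ for RR, and $\mathcal A=\infty$ for SO.

## 3 Variance lower bounds for SGD

**The leading coefficient.** For SGD, $D_h=h^2+(1-h)\rho^2$. As $h\to0$, the variance factor $J(h)$ therefore tends to
$$V=\int\frac{dS}{\rho^2}\in(0,\infty].$$
The values for SO and RR are $V_{\rm SO}=(n+1)/12$ and $V_{\rm RR}=(n+1)/6$ (Appendix A). The part of $V$ carried by the harmonics of the epoch is
$$V_{\rm line}=\sum_{j=1}^{n-1}\frac{S(\{\omega_j\})}{\rho_j^2}.$$

**Lines resonate with momentum.** For SGDM with $h=\alpha\rho_j^2$, equation (3) gives $D_h(\pm\omega_j)=\delta^2\rho_j^2$. Hence, for every $0<\alpha<1$,
$$\sum_{j=1}^{\lfloor n/2\rfloor}J(\alpha\rho_j^2)\ \ge\ \frac{V_{\rm line}}{(1-\alpha)^2}.$$
With replacement, the terms with $j<n/2$ grow only like $1/(1-\alpha)$ as $\alpha\to1$.

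**The trade-off.** Every improvement on RR has to be paid for in $V_{\rm line}$.

**Theorem 1.** *Every order satisfies*
$$V\ \ge\ V_{\rm SO}+\Big(\sqrt{V_{\rm SO}}-\sqrt{V_{\rm line}}\Big)^2.\tag{6}$$
*SO and RR attain equality. For every $t\in[0,1]$ there is a sequence of orders, with $n\to\infty$, along which $V_{\rm line}/V_{\rm SO}\to(1-t)^2$ and $V/V_{\rm SO}\to1+t^2$.*

The proof is in Appendix B. The last statement shows that the whole curve between SO and RR is attained asymptotically. At $t=1/r$ with $r$ an integer, one can split the data once into $r$ equal blocks and reshuffle within each block in every epoch.

An order with finite amplification has no spectral lines by Lemma 1, which gives the following.

**Corollary 1.** *The minimum of $V$ over orders with $\mathcal A<\infty$ is $(n+1)/6$, and RR attains it.*

**Finite stepsizes.** Corollary 1 fixes the order before sending the stepsize to zero. The next bound removes that restriction.

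**Theorem 2.** *For SGD with $0<h<1$, every order satisfies*
$$J(h)\ \ge\ \frac{n+1}6\Big(1-9(\mathcal A\,nh)^{2/5}\Big),$$
*while RR satisfies $J(h)\le\frac{n+1}{6(1-h)}$.*

Thus, at curvature $\lambda$, an order that improves on $V_{\rm RR}$ by a fraction $\varepsilon$ has amplification at least $(\varepsilon/9)^{5/2}/(n\gamma\lambda)$.

## 4 Variance lower bounds for SGDM and SNAG

Amplification compares an order across algorithms. We now fix one algorithm and ask for the best order when the curvatures lie in $[\mu,L]$. We assume
$$\gamma L\le1,\qquad\gamma\mu\le(1-\alpha)^2.\tag{7}$$
The second condition allows any momentum up to critical damping of the flattest direction, and also Nesterov's usual choice $\alpha=(1-\sqrt{\gamma\mu})/(1+\sqrt{\gamma\mu})$. The steeper directions may be strongly underdamped.

**The minimax error.** Define a damping $\eta$ and a distance $g$ to resonance by
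$$\eta=\begin{cases}\delta&\text{for SGDM},\\ \delta+n^{-2}&\text{for SNAG},\end{cases}\qquad g=\bigg(1-\frac{\sqrt{\gamma L}}{2\sin(\pi/n)}\bigg)_+ .$$
Set
$$\Phi=\min\Big\{\frac n{\delta^2},\frac1{\delta\gamma\mu}\Big\}\ \text{ if }n\delta\ge1,\qquad\qquad\Phi=\frac{n^3}{n\eta+g^2}\ \text{ if }n\delta<1 .$$

**Theorem 3.** *Fix SGDM or SNAG, assume (7), and let $\sigma>0$.*

*(i) There is an instance of dimension $O(n+1/\delta)$, with $\mu I\preceq A\preceq LI$ and $\|y_i\|=\sigma$ for all $i$, on which every initialization and every index sequence satisfy*
$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\|x_k-x^\star\|^2\ \ge\ c\,\gamma^2\sigma^2\Phi .$$

*(ii) On every instance with $\mu I\preceq A\preceq LI$ and $\mathrm{Tr}\,\Sigma\le\sigma^2$, the following order has stationary error at most $C\gamma^2\sigma^2\Phi$.*

| Regime | SGDM | SNAG |
|---|---|---|
| $n\delta\ge1$ | RR | RR |
| $n\delta<1$, $g^2\ge n\eta$ | SO | SO |
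| $n\delta<1$, $g^2<n\eta$ | RR | FF |

*(iii) Suppose $n\delta<1$ and $g=0$. The worst-case error of SO over the instances in (ii) is at least $c/(n\eta)$ times $\gamma^2\sigma^2\Phi$. For SNAG, that of RR is at least $c/(n^2\delta)$ times $\gamma^2\sigma^2\Phi$.*

For SGDM, no index sequence beats the better of RR and SO in the worst case by more than an absolute constant. When $n\delta\ll1$, the optimum changes abruptly at $\gamma L=4\sin^2(\pi/n)$. It is of order $\gamma^2\sigma^2n^3$ at any fixed relative distance below this threshold, and of order $\gamma^2\sigma^2n^2/\delta$ from the threshold on.

**The spectral alternative.** The lower bound near the threshold rests on a robust counterpart of Theorem 1. An order either has substantial power below the epoch frequency, or has a narrow peak at it.

**Proposition 1.** *Let $n\ge4$ and $0<\eta\le10^{-4}/n$. Every order satisfies at least one of*
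$$\text{(a)}\ \int_{|\omega|\le0.99\,\omega_1}\frac{dS}{\omega^2+\eta^2}\ge cn,\qquad\text{(b)}\ \ S\big(\{\omega:|e^{\mathrm i\omega}-e^{\mathrm i\omega_1}|\le400\eta\}\big)\ge\frac cn .$$

Both results are proved in Appendix C.

**Remark.** The second condition in (7) cannot be dropped. Take SGDM with $n\ge6$ and $\gamma\mu=\gamma L=\rho_1^2$. Cycling through $n-1$ randomly chosen components puts $S$ on the multiples of $2\pi/(n-1)$. By (3), $J$ then stays bounded as $\alpha\to1$, whereas $\Phi\to\infty$.

## 5 Comparison with published experiments

We ran no new experiments. The table compares $\gamma^2V\,\mathrm{Tr}\,\Sigma$ with the exact SGD variances reported in Tables 1 and 5 of Domingo-Enrich (2022).

| Setting | SO, reported | SO, leading order | RR, reported | RR, leading order |
|---|---|---|---|---|
| $n=1000$, $\gamma=5\cdot10^{-4}$ | $2.13\cdot10^{-7}$ | $2.13\cdot10^{-7}$ | $4.15\cdot10^{-7}$ | $4.25\cdot10^{-7}$ |
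| $n=10$, $\gamma=2\cdot10^{-4}$ | $1.269\cdot10^{-11}$ | $1.269\cdot10^{-11}$ | $2.537\cdot10^{-11}$ | $2.538\cdot10^{-11}$ |

The larger expressions in Propositions 2 and 3 of that paper come from upper estimates. Theorem 1 identifies the observed factor of two as the exact cost of having no spectral lines. All experiments in that paper have $n\delta\ge1$, outside the regime of Theorem 3(iii).

## Appendix A: Proofs of Section 2

**Spectra of RR and FF.** A concatenation of independent, identically distributed centered blocks of length $m$, with a uniform offset, has spectral density $m^{-1}\mathbb E|\sum_{k<m}w_ke^{-\mathrm ik\omega}|^2$. In an RR block, label 1 occupies position $W$. In an FF block it occupies positions $n-1-W$ and $n+W$. Dividing by $(n-1)/n^2$ gives the formulas in (5). The bounds follow from $|1-e^{\mathrm ix}|\le|x|$ and $1-\cos x\le x^2/2$.

Let $W'$ be an independent copy of $W$. Since $\int|e^{\mathrm ij\omega}-e^{\mathrm ik\omega}|^2\rho^{-2}\,\frac{d\omega}{2\pi}=|j-k|$,
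$$V_{\rm RR}=\frac n{n-1}\cdot\frac{\mathbb E|W-W'|}2=\frac{n+1}6 .$$
The identity $\sum_{j=1}^{n-1}\rho_j^{-2}=(n^2-1)/12$ gives $V_{\rm SO}=(n+1)/12$.

***Proof of Lemma 1.*** If $S\le K\,d\omega/2\pi$, then $\mathcal A\le K$ by (2).

For the converse, write $h=(1+\alpha)(1-\cos t)$ with $0<t<\pi$, and put $\epsilon=\delta/(1+\alpha)$. By (3) and (4),
$$\frac{J(h)}{J_{\rm iid}(h)}=\int P_\epsilon(t,\omega)\,dS(\omega),\qquad P_\epsilon(t,\omega)=\frac{\epsilon\sin^2t}{(\cos\omega-\cos t)^2+\epsilon^2\sin^2\omega}.$$
If $\mathcal A\le K$, letting $t\to0$ and $t\to\pi$ shows that $S$ has no atom at $0$ or $\pi$.

Let $\varphi\ge0$ be continuous and even. For $\omega\ne0,\pi$, the substitution $x=\cos t$ turns $P_\epsilon$ into a Poisson kernel, so $\frac1\pi\int_0^\pi\varphi(t)P_\epsilon(t,\omega)\,dt\to\varphi(\omega)$ as $\epsilon\to0$. The theorems of Tonelli and Fatou give $\int\varphi\,dS\le\frac K\pi\int_0^\pi\varphi$. Since $S$ is even, the claim follows. ∎

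## Appendix B: Proofs of Section 3

Write
$$b_0=\frac{n^2-1}{12n^2}=\frac{n-1}{n^2}V_{\rm SO}.$$

**Lemma 2.** *Let $0\le F_0\le\dots\le F_{n-1}\le1$. Put $a=\frac1n\sum_kF_k(1-F_k)$, and let $b$ be the empirical variance of the $n$ numbers $F_k-k/n$. Then $a+2\sqrt{b_0b}\ge2b_0$.*

*Proof.* Set $z_k=nF_k-k-\frac12$. Then
$$z_0\ge-\tfrac12,\qquad z_{n-1}\le\tfrac12,\qquad z_{k+1}\ge z_k-1.\tag{8}$$
We expand $n^2F_k(1-F_k)=(k+\frac12+z_k)(n-k-\frac12-z_k)$ and use $\sum_k(2k+1-n)z_k=\sum_{j<k}(z_k-z_j)$. This gives
$$n^3a=2n^3b_0-\sum_{j<k}(z_k-z_j)-\sum_k\big(z_k^2-\tfrac14\big).\tag{9}$$
We claim that
$$\sum_k\big(z_k^2-\tfrac14\big)\le2\sum_{j<k}(z_j-z_k)_+.\tag{10}$$

Let $z^\pm$ denote positive and negative parts, and fix $j$ with $z_j\ge0$. For each $l\in\{\frac12,\frac32,\dots\}$ with $l<z_j$, take the first index $k>j$ with $z_k\le l$. By (8) this index exists and satisfies $z_k>l-1$. Different levels $l$ therefore give different indices, and
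$$\sum_{k>j}(z_j^+-z_k^+)_+\ \ge\ \sum_l(z_j-l)_+\ \ge\ \tfrac12\big(z_j^2-\tfrac14\big).$$
The last step holds because $\sum_l(t-l)_+$ is the piecewise linear interpolant of the convex function $\frac12(t^2-\frac14)$ at $t=-\frac12,\frac12,\frac32,\dots$.

The sequence $(-z_{n-1-k})_k$ also satisfies (8). So, whenever $z_k<0$,
$$\sum_{j<k}(z_k^--z_j^-)_+\ge\tfrac12\big(z_k^2-\tfrac14\big).$$
We sum these inequalities and use $(z_j^+-z_k^+)_++(z_k^--z_j^-)_+=(z_j-z_k)_+$. This proves (10).

By (9) and (10), $n^3a\ge2n^3b_0-\sum_{j<k}|z_j-z_k|$. Let $z_{(k)}$ be the increasing rearrangement and $\bar z$ the mean. By Cauchy–Schwarz,
$$\sum_{j<k}|z_j-z_k|=\sum_k(2k+1-n)(z_{(k)}-\bar z)\le\sqrt{4n^3b_0}\,\sqrt{n^3b}.$$
Dividing by $n^3$ finishes the proof. ∎

***Proof of Theorem 1.*** We may assume $V<\infty$. Then $u_k=\lim_{\epsilon\downarrow0}\sum_{j\ge0}(1-\epsilon)^jw_{k-j}$ exists in $L^2$. It is stationary, satisfies $u_k-u_{k-1}=w_k$, and has spectral measure $\frac{n-1}{n^2}\rho^{-2}S$.

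*Separating the lines.* Let $\mathcal I$ be the $\sigma$-field of events invariant under the shift by $n$ steps, and put $m_k=\mathbb E[u_k\mid\mathcal I]$. Conditioning on $\mathcal I$ is the spectral projection onto the multiples of $2\pi/n$. Hence
$$\mathbb Em_k^2=\frac{n-1}{n^2}V_{\rm line},\qquad\mathbb E\,\mathrm{Var}(u_k\mid\mathcal I)=\frac{n-1}{n^2}(V-V_{\rm line}).\tag{11}$$
The conditional law of $u_k$ is $n$-periodic in $k$.

*Using integrality.* Since $u_n-u_0\in\mathbb Z$, the fractional part $\phi=\{u_0\}$ is $\mathcal I$-measurable. The variables $N_k=u_k+k/n-\phi$ are integers and are nondecreasing in $k$. Their conditional means $Q_k=m_k+k/n-\phi$ are thus nondecreasing, and $Q_{k+n}=Q_k+1$.

Let $r$ be the first index with $Q_r\ge0$, and put $F_k=Q_{r+k}$. Then $0\le F_0\le\dots\le F_{n-1}<1$. An integer $N$ satisfies $N^2\ge N$, so $N_{r+k}$ has conditional variance at least $F_k(1-F_k)$. With $a,b$ as in Lemma 2, periodicity gives
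$$\frac1n\sum_{k=0}^{n-1}\mathrm{Var}(u_k\mid\mathcal I)\ge a,\qquad\frac1n\sum_{k=0}^{n-1}m_k^2\ge b .$$
We take expectations in Lemma 2, and apply Jensen's inequality and (11). The result is
$$V-V_{\rm line}+2\sqrt{V_{\rm SO}V_{\rm line}}\ge2V_{\rm SO},$$
which is (6). Equality holds for SO, where $V_{\rm line}=V_{\rm SO}$, and for RR, where $V_{\rm line}=0$.

*Sharpness.* Let $n$ be an odd prime and let $\ell<n$ be odd. The map $k\mapsto k+(k\bmod\ell)$ is a bijection of $\mathbb Z$, because doubling is a bijection modulo $\ell$. Use component $1+(k\bmod n)$ at time $k+(k\bmod\ell)$. Then apply a uniform relabeling and a uniform offset modulo $n\ell$.

Each component appears once in each of a sequence of windows of length $\ell$ that start $n$ steps apart. Since $\gcd(n,\ell)=1$, its position in the window cycles through all $\ell$ values. Conditionally on $\mathcal I$, after $k$ steps from the start of a window, $0\le k<n$, the process $u$ therefore equals $\xi_k-k/n$ plus a constant. Here $\xi_k$ is Bernoulli with mean $F_k=\min(k/\ell,1)$.

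The constant makes $\sum_km_k=0$, since $u$ has no spectral mass at zero. By (11), $V_{\rm line}/V_{\rm SO}=b/b_0$ and $(V-V_{\rm line})/V_{\rm SO}=a/b_0$ for this $F$.

Let $n\to\infty$ with $\ell/n\to t$. Then $a\to t/6$. The empirical distribution of $F_k-k/n$ tends to the uniform law on $[0,1-t]$, so $b\to(1-t)^2/12$. Since $b_0\to1/12$, the stated limits follow. When $\ell$ divides $n$, the same computation applies to reshuffling within fixed blocks of length $\ell$. ∎

***Proof of Theorem 2.*** The bound for RR follows from $D_h\ge(1-h)\rho^2$. For the lower bound, put $\epsilon=(\mathcal Anh)^{2/5}$. We may assume $\epsilon\le1$.

Fix an integer $m\ge1$ and let $N=mn$. For $0\le k<N$, let $t_k$ be the partial sum $w_1+\dots+w_k$ minus the average of these $N$ partial sums. For $0\le r<n$, put
$$\psi_r=\{t_r\}-\tfrac12,\qquad\tau_r=\frac1m\sum_{j=0}^{m-1}t_{r+jn}.$$

Since $t_k\equiv t_0-k/n\pmod1$, we have $t_{r+jn}-\psi_r\in\mathbb Z+\frac12$. Therefore
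$$t_{r+jn}^2\ge\tfrac14-\psi_r^2+2\psi_rt_{r+jn}.$$
The $\psi_r$ are $n$ points of $[-\frac12,\frac12)$ with spacing $1/n$, so their mean square is at most $b_0+1/(4n^2)$. Averaging gives
$$\frac1N\sum_kt_k^2\ \ge\ 2b_0-\frac1n\sum_r|\tau_r|.\tag{12}$$

The coefficient of $w_l$ in $\tau_r$ is
$$\frac1m\#\{k\in[l,N):k\equiv r\bmod n\}-\frac{N-l}N,$$
which has modulus at most $1/m$. By Lemma 1, $\mathbb E\tau_r^2\le\frac{n-1}{n^2}\mathcal A\,N/m^2\le\mathcal A/m$.

The expectation of the left side of (12) is $\frac{n-1}{n^2}\int K_N\,dS$, where
$$K_N=\frac1{N^2}\sum_{0\le j<k<N}\frac{|e^{\mathrm ik\omega}-e^{\mathrm ij\omega}|^2}{\rho^2}\le\min\Big\{\frac1{\rho^2},\frac{N^2}{12}\Big\}.$$
Thus $K_ND_h\le1+h^2N^2/12$. Using $2b_0\ge1/8$, we obtain
$$\Big(1+\frac{(mnh)^2}{12}\Big)J(h)\ \ge\ \frac{n+1}6\Big(1-8\sqrt{\mathcal A/m}\Big).$$
Choose $m=\lceil\mathcal A/\epsilon^2\rceil\le2\mathcal A/\epsilon^2$. Then $(mnh)^2\le4\epsilon$, and $(1-8\epsilon)/(1+\epsilon/3)\ge1-9\epsilon$. ∎

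## Appendix C: Proofs of Section 4

### C.1 The spectral alternative

We use Beurling's theorem (see Vaaler, 1985): there is an entire function $B$ of exponential type $2\pi$ such that $B\ge\operatorname{sgn}$ on $\mathbb R$ and $\int_{\mathbb R}(B-\operatorname{sgn})=1$.

**Lemma 3.** *For $0<\Omega<\pi$ there is a nonnegative sequence $(\beta_k)_{k\in\mathbb Z}$ with $\sum_k\beta_k\le\pi/\Omega$ and*
$$\hat\beta(\omega):=\sum_k\beta_ke^{-\mathrm ik\omega}=-\frac1{1-e^{-\mathrm i\omega}}\qquad\text{for }\Omega\le|\omega|\le\pi .$$

*Proof.* For $t\in(0,1)$ put $\beta_k=\frac12(B-\operatorname{sgn})(\Omega(k+t)/2\pi)$. The average of $\sum_k\beta_k$ over $t$ is $\pi/\Omega$, so we can fix $t$ for which the sum is at most this value.

The function
$$\varphi(x)=\tfrac12B\big(\Omega(x+t)/2\pi\big)-\tfrac12B\big(\Omega(x+t-1)/2\pi\big)$$
is integrable and of exponential type $\Omega$. By the Paley–Wiener theorem, its Fourier transform is continuous and vanishes for $|\omega|\ge\Omega$. Its samples $\varphi(k)=\beta_k-\beta_{k-1}+\mathbf 1\{k=0\}$ are summable. By Fourier inversion, the transform equals $(1-e^{-\mathrm i\omega})\hat\beta(\omega)+1$ on $[-\pi,\pi]$. ∎

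***Proof of Proposition 1.*** Put $\epsilon=10^{-4}$ and $\Omega=0.99\,\omega_1$, and let $\|\cdot\|$ be the $L^2$ norm of a random variable. Define
$$u_k=\sum_{j\ge0}(1-\eta)^jw_{k-j},\qquad G(\omega)=\frac1{1-(1-\eta)e^{-\mathrm i\omega}}.$$
The spectral measure of $u$ is $\nu=\frac{n-1}{n^2}|G|^2S$, and $|G|^{-2}\asymp\omega^2+\eta^2$. If $\nu([-\Omega,\Omega])\ge\epsilon^2$, then (a) holds. We assume the opposite and prove (b).

*Step 1: $u$ is essentially confined to $[-\frac12,\frac12]$.* Take $\beta$ from Lemma 3 and let $\beta'_k=\beta_{-k-1}$. Then $\hat\beta'=1/(1-e^{-\mathrm i\omega})$ for $|\omega|\ge\Omega$. Put
$$v^+=u+\beta*w,\qquad v^-=u-\beta'*w .$$
Since $w_k\ge-1/n$, both convolutions are at least $-\pi/(n\Omega)\ge-0.5051$. Hence
$$|u_0|\le0.5051+|v_0^+|+|v_0^-|.\tag{13}$$

The processes $v^\pm$ are obtained from $u$ by the multipliers $1+\hat\beta/G$ and $1-\hat\beta'/G$. For $|\omega|\le\Omega$, these have modulus at most $1+\frac\pi\Omega(\Omega+\eta)\le5$. Elsewhere their modulus is exactly $\eta/\rho\le\epsilon$. Thus $\|v_0^\pm\|\le5\epsilon+\epsilon\|u_0\|$. By (13),
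$$\|u_0\|\le1,\qquad\mathbb E\big(|u_0|-\tfrac12\big)_+\le0.0063.\tag{14}$$

*Step 2: the phase of $u$ rotates.* Let $z_k=e^{-2\pi\mathrm iu_k}$. Since $w_k\equiv-1/n\pmod1$, we have $z_1=e^{\mathrm i\omega_1}z_0e^{2\pi\mathrm i\eta u_0}$. Therefore
$$\|z_1-e^{\mathrm i\omega_1}z_0\|\le2\pi\eta,\qquad\|z_1^2-e^{2\mathrm i\omega_1}z_0^2\|\le4\pi\eta.\tag{15}$$
For $n\ge4$ we have $|1-e^{2\mathrm i\omega_1}|\ge8/n$. Stationarity and the second inequality give $|\mathbb E\cos4\pi u_0|\le\pi n\eta/2\le2\epsilon$.

*Step 3: $u$ is correlated with its phase.* For every real $x$,
$$x\sin2\pi x+\frac{\cos4\pi x-1}{4\pi}=\sin2\pi x\,\Big(x-\frac{\sin2\pi x}{2\pi}\Big)\ge-6\big(|x|-\tfrac12\big)_+ .$$
Indeed, for $|x|\le\frac12$ the two factors have the same sign. For $|x|=\frac12+r$, the bound $|\sin2\pi x|\le\min(1,2\pi r)$ shows that the product has modulus at most $(\pi+2)r$. Using (14) and Step 2,
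$$|\mathbb E\,u_0\bar z_0|\ge\mathbb E[u_0\sin2\pi u_0]\ge\frac{1-2\epsilon}{4\pi}-0.0378\ge0.04 .$$

*Step 4: localizing the correlation.* Let $\Pi$ be the spectral projection of the unitary time shift onto the arc in (b). The first inequality in (15) gives $\|(1-\Pi)z_0\|\le2\pi/400<0.02$. Hence
$$0.04\le\|\Pi u_0\|\,\|z_0\|+\|u_0\|\,\|(1-\Pi)z_0\|\le\|\Pi u_0\|+0.02 .$$
The arc therefore has $\nu$-mass at least $4\cdot10^{-4}$. On the arc, $\rho\ge\rho_1-400\eta\ge3/n$, so $\nu\lesssim nS$ there. This proves (b). ∎

### C.2 Two elementary estimates

Let $0<h\le1$ and $\zeta=1-\chi$. Thus $\zeta=\delta$ for SGDM and $\zeta=\delta+\alpha h$ for SNAG. We first show that
$$D_h(\omega)\asymp(h-\rho^2)^2+\zeta^2\rho^2.\tag{16}$$
With $X=h-\rho^2$ and $Y=\zeta\rho$, equation (3) reads $D_h=X^2+\rho XY+Y^2$. This proves (16) for $\rho\le\sqrt3$. For $\rho>\sqrt3$, equation (3) gives $D_h\ge1/4$, and both sides of (16) lie between positive absolute constants.

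Next, every order satisfies
$$S(\{|\omega|\le\Omega\})\ge\frac\Omega{4\pi}\qquad\text{for }\frac{4\pi}n\le\Omega\le4\pi.\tag{17}$$
This is trivial for $\Omega\ge\pi$. Otherwise, the function $(1-|\omega|/\Omega)_+$ has nonnegative Fourier coefficients $c_k$, with $c_0=\Omega/2\pi$ and $\sum_kc_k=1$. By (1), its integral against $S$ is at least $(nc_0-1)/(n-1)\ge c_0/2$.

### C.3 Proof of Theorem 3

***Part (i).*** We construct points $h_j\in[\gamma\mu,\gamma L]$ and probability weights $q_j$, independent of the order, such that every order satisfies
$$\sum_jq_jJ(h_j)\gtrsim\Phi.\tag{18}$$

*Step 1: the flattest direction.* Take $h=\gamma\mu\le\delta^2$ and $\Omega=4\pi\max(1/n,h/\delta)$. Then $\zeta\le2\delta$, and (16) gives $D_h\lesssim\Omega^2(\Omega^2+\delta^2)$ for $|\omega|\le\Omega$. By (17),
$$J(\gamma\mu)\gtrsim\frac1{\Omega(\Omega^2+\delta^2)}.$$
If $n\delta\ge1$, then $\Omega\le4\pi\delta$, and the right side is of order $\Phi$. If $n\delta<1$, then $\Omega=4\pi/n$, and it is of order $n^3$. So the single point $\gamma\mu$ proves (18), except when $n\eta<10^{-4}$ and $g<10^{-4}$.

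*Step 2: the resonant case.* Assume both of these inequalities, and put
$$\theta=(1-g)\rho_1=\min(\sqrt{\gamma L},\rho_1).$$
Since $\theta\le1$, we have $n\ge6$. For $0<x\le\pi/6$,
$$\sin x-\sin0.99x\ge0.01x\cos x\ge0.008\sin x.$$
Hence $|\omega|\le0.99\,\omega_1$ implies $\rho\le\theta$.

Let $M=\lfloor\theta/\eta\rfloor$, so that $1\le M\le2\pi/(n\eta)$. Give weight $1/2$ to $h_0=\theta^2$, and weight $1/(2M)$ to $h_j=(j\eta)^2$ for $1\le j\le M$. These points lie in $[\gamma\mu,\gamma L]$ because $\gamma\mu\le\eta^2$. All are at most $4\pi^2/n^2$, so $\zeta\lesssim\eta$ at each of them. We now apply Proposition 1.

Suppose (a) holds. For each $|\omega|\le0.99\,\omega_1$, some $1\le j\le M$ has $|j\eta-\rho|\le\eta$. For this $j$, (16) gives $D_{h_j}(\omega)\lesssim\eta^2(\omega^2+\eta^2)$. Therefore
$$\frac1M\sum_{j=1}^MJ(h_j)\gtrsim\frac n\eta\int_{|\omega|\le0.99\,\omega_1}\frac{dS}{\omega^2+\eta^2}\gtrsim\frac{n^2}\eta\ge\Phi .$$

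Suppose (b) holds. On the arc, $\rho\lesssim1/n$ and $|\theta-\rho|\lesssim g/n+\eta$. Thus $D_{h_0}\lesssim n^{-4}(g+n\eta)^2$ there, and
$$J(h_0)\gtrsim\frac{n^3}{(g+n\eta)^2}\gtrsim\Phi .$$
This proves (18).

*Step 3: one instance for all sequences.* Take one copy of $\mathbb R^n$ for each $h_j$, and let $A=(h_j/\gamma)I$ on that copy. The corresponding block of $y_i$ is
$$\sigma\sqrt{\frac{q_jn}{n-1}}\,\Big(\mathbf e_i-\frac{\mathbf 1}n\Big).$$
Let $f_i(x)=\frac12x^\top Ax+y_i^\top x$. Then $x^\star=0$ and $\|y_i\|=\sigma$. The dimension is $n$ in Step 1, and $n(M+1)\lesssim1/\delta$ in Step 2.

Fix any index sequence and extend it arbitrarily to negative times. The recursion is stable. Up to an exponentially decaying term, $\|x_k\|^2$ therefore equals a continuous function $\Psi$ on the compact space $\{1,\dots,n\}^{\mathbb Z}$, evaluated at the $k$-th shift of the sequence. The function $\Psi$ is invariant under relabeling, which only permutes coordinates within each block.

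Choose horizons $T$ that realize the lower limit. Along a subsequence, the empirical measures of the first $T$ shifts converge weakly to a shift-invariant law. Averaging this law over relabelings produces an order and leaves $\mathbb E\Psi$ unchanged. By (2), the lower limit equals $\gamma^2\sigma^2\sum_jq_jJ(h_j)$ for that order, and (18) applies.

***Part (ii).*** By (2), it suffices to bound $J(h)$ for $h\in[\gamma\mu,\gamma L]$.

Suppose $n\delta\ge1$ and use RR. Since $D_h\gtrsim\delta^2\rho^2$, we have $J\lesssim V_{\rm RR}/\delta^2$. Also $J\le2J_{\rm iid}\le2/(\delta h)$ by (4). Thus $J\lesssim\Phi$.

Suppose $n\delta<1$ and $g^2\ge n\eta$, and use SO. Then $\rho_j^2-h\ge g\rho_j^2$ and $\rho_j\ge4\min(j,n-j)/n$ for $1\le j<n$. Therefore
$$J\lesssim\frac1{g^2n}\sum_{j=1}^{n-1}\rho_j^{-4}\lesssim\frac{n^3}{g^2}\le2\Phi .$$

Suppose $n\delta<1$ and $g^2<n\eta$. It suffices to prove $J\lesssim n^2/\eta$. By (16),
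$$\int\frac{\rho^2}{D_h}\,d\omega\lesssim\int\frac{d\omega}{(\sqrt h-\rho)^2+\zeta^2}\lesssim\frac1\zeta.\tag{19}$$
For the last step, change variables to $\rho$ where $\rho\le\sqrt3$, and note that the integrand is bounded elsewhere. Both densities in (5) are $\lesssim n^2\rho^2$, so RR and FF satisfy $J\lesssim n^2/\zeta$. This settles SGDM.

For SNAG we have $\alpha>1/2$. If $h\ge n^{-2}$, then $\zeta\ge\eta/2$ and we are done. If $h<n^{-2}$, we split the integral for FF in two:

- Where $\rho\le2\sqrt h$, we have $s_{\rm FF}\lesssim n^4h\rho^2$. By (19), this region contributes $\lesssim n^4h/\zeta\le2n^4$.
- Elsewhere $D_h\gtrsim\rho^4$, so the contribution is again $\lesssim n^4$.

Hence $J\lesssim\min(n^4,n^2/\delta)\le2n^2/\eta$.

***Part (iii).*** Here $\Phi=n^2/\eta$, and we use one-dimensional instances with $\Sigma=\sigma^2$.

The point $h=\rho_1^2$ lies in $[\gamma\mu,\gamma L]$, and $D_h(\omega_1)\lesssim\eta^2/n^2$. The line of SO at $\omega_1$ therefore gives $J(h)\gtrsim n/\eta^2=\Phi/(n\eta)$.

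For SNAG with RR, take $h=\gamma\mu$. For $|\omega|\le\delta<1/n$, equation (16) gives $D_h\lesssim\delta^4$, and (5) gives $s_{\rm RR}\gtrsim n^2\omega^2$. Integrating over this interval yields $J(h)\gtrsim n^2/\delta\ge\Phi/(n^2\delta)$. ∎
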